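# A Kurtosis–Bandwidth Law for Smoothed Sparse Image Priors With Arbitrary Convolutional Filter Banks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this work we study whether learned analysis priors can reproduce the heavy tails that natural images show at every scale. We consider shift-invariant priors on a periodic grid with potentials $w(\|\mathbf z\|^2+\gamma)^{p/2}$, where $0<p\le1$ and $\gamma>0$. We prove that the excess kurtosis of every linear filter response is at most a constant times the relative bandwidth of that response. The constant depends only on $p$, on the dimension of $\mathbf z$, and polynomially on $1/\kappa$, where $\kappa$ is the smallest value of $w\gamma^{p/2}$. It is independent of the number, size and coefficients of the learned filters, and of the number of pixels and channels. For the multivariate kurtosis of a frequency band we prove a lower bound of the same order for each fixed filter bank, and we bound the distance of the band from a Gaussian vector. Consequently, the largest number of heavy-tailed octaves that such a prior can produce in a channel is of order $\log(1/\kappa)$ for small $\kappa$ and large grids. Finally, we show that the law fails for non-convex low-rank priors with small $\gamma$. With auxiliary channels and nearest-neighbor filters, phase coexistence gives excess kurtosis at least one for every filter applied to a designated channel.

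**Index Terms**—Analysis priors, $\ell_p/\mathcal S_p$ quasi-norms, natural image statistics, Markov random fields, logarithmic Sobolev inequality.

## I. Introduction

Variational image reconstruction relies on a regularizer that encodes what images look like. A common choice applies a bank of filters to the image and penalizes the responses with a potential that promotes sparsity. Total variation [2] is the classical example, and learning the filters from data gives much stronger models [3], [4]. Koshelev and Lefkimmiatis [1] learn such regularizers with smoothed $\ell_p^p$ and weighted Schatten potentials. They minimize them by iteratively reweighted least squares (IRLS) and obtain reconstructions that compete with those of far larger networks. They close by asking whether these priors could also serve as a parametric model for the distribution of natural images.

Two properties of natural images provide a test. Their band-pass responses are heavy-tailed, and these statistics change little with scale [5]–[7]. Mumford [8] states these properties as two hypotheses that a theory of images should satisfy. Gaussian fields can be scale-invariant, but they have no heavy tails. A sparse potential is designed to give heavy tails to the responses of its own filters. What is unclear is whether enough overlapping, well-chosen filters can pass these tails on to all coarser scales. For learned priors, statistics of this kind have been examined by sampling [9], [10].

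Rigorous results mostly concern a single filter bank, the discrete gradient. Lassas and Siltanen [11] showed that the one-dimensional total variation prior has a Gaussian limit under mesh refinement. On higher-dimensional lattices, Gaussian limits were proved by Naddaf and Spencer [12] for uniformly convex potentials, by Biskup and Spohn [13] for ergodic states of Gaussian mixtures with bounded contrast, and by Armstrong and Wu [14] for the absolute value. The closest works to ours are those of Brydges and Spencer [15] and Ye [16], who treat the smoothed power potential. They showed that the logarithms of the latent Gaussian weights have a log-concave law. Ye deduced a Gaussian limit, without a rate, for ergodic states in dimension three and higher. Some hypothesis on the potential is needed, since other Gaussian mixtures exhibit phase coexistence [17].

These limit theorems use elliptic regularity or random walk representations, as do the optimal variance estimates of stochastic homogenization [18], [19]. A learned filter bank offers neither tool. It has no maximum principle, its frequency response can vanish on curves, and its filters can be as large as the image. The classical observation that narrow-band filtering produces nearly Gaussian output [20] does not settle the question either, because it presupposes weak dependence. We are not aware of an earlier bound that holds uniformly over filter banks.

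In this work we prove such a bound. Our contributions are the following. **(1)** For every shift-invariant sparse prior with $0<p\le 1$ and $\gamma>0$, we bound the excess kurtosis of any filter response by its relative bandwidth, with a constant that does not depend on the filters. **(2)** We extend the bound to the joint law of a whole frequency band, and show that its order is exact for each fixed filter bank. **(3)** We determine, up to a constant factor, how many heavy-tailed octaves a small smoothing parameter can produce. **(4)** We show that non-convex low-rank priors with small $\gamma$ and auxiliary channels violate the law.

We take the log-concavity of the latent weights from [15], [16]. Bounding a variance through fourth moments of sensitivities follows [18]. Raising moments by a logarithmic Sobolev inequality follows [21] and, in homogenization, [19]. The new step is Lemma 2, which obtains the moment bound from shift invariance and the orthogonality of one matrix, with no regularity theory.

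## II. Problem Formulation and Coarse-Scale Statistics

The pixel grid $\Omega$ is a finite abelian group with $N$ elements, such as the periodic grid $\mathbb Z_n^2$. An image with $c$ channels is a vector $\mathbf x\in\mathbb R^{N\cdot c}$, and $\mathbf T_a$ denotes the shift by $a\in\Omega$.

### A. Sparse Analysis Priors as Image Distributions

A filter bank consists of arbitrary linear maps $\mathbf G_1,\dots,\mathbf G_K:\mathbb R^{N\cdot c}\to\mathbb R^d$, not all zero. For $i=(j,a)$, the response of filter $j$ at pixel $a$ is $\mathbf G_i\mathbf x=\mathbf G_j\mathbf T_{-a}\mathbf x$. It carries a weight $w_i=w_j>0$ that does not depend on $a$. We fix $0<p\le1$ and $\gamma>0$, write $\alpha=p/2$, and define

$$
\pi(\mathbf x)\propto e^{-\mathcal R(\mathbf x)},\qquad \mathcal R(\mathbf x)=\sum_i w_i\,\psi(\|\mathbf G_i\mathbf x\|),\qquad \psi(s)=(s^2+\gamma)^{\alpha}. \tag{1}
$$

The case $d=1$ is the sparse prior of [1] with spatially constant weights. Larger $d$ covers group penalties such as smoothed isotropic and vectorial total variation.

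We regard $\pi$ as a probability density on $\mathcal X$, the orthogonal complement of the common null space of the $\mathbf G_i$. This subspace is shift-invariant. A linear statistic $\langle\mathbf f,\mathbf x\rangle$ depends only on the projection of $\mathbf f$ onto $\mathcal X$, so we take $\mathbf f\in\mathcal X$. The smoothing is measured by

$$
\kappa_j=w_j\gamma^{\alpha},\qquad \kappa=\min_j\kappa_j .
$$

For a centered vector $X\in\mathbb R^k$ with identity covariance, we use Mardia's excess kurtosis [22], divided by the dimension:

$$
\mathcal K(X)=\frac{\operatorname{Var}\|X\|^2-2k}{k}.
$$

It vanishes for Gaussian vectors. For a scalar $S$ normalized to unit variance it is the usual excess kurtosis, and we write $\mathcal K(S)=\mathbb ES^4/(\mathbb ES^2)^2-3$.

### B. Random Reweighting

Let $\Xi$ be the positive stable variable with $\mathbb Ee^{-s\Xi}=e^{-s^\alpha}$. Each factor of $\pi$ is a Gaussian mixture:

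$$
e^{-w\psi(s)}=\mathbb E\exp\big(-w^{1/\alpha}\,\Xi\,(s^2+\gamma)\big). \tag{2}
$$

We introduce one copy $\Xi_i=e^{t_i}$ per factor and put $\omega_i=2w_i^{1/\alpha}e^{t_i}$. Given $\mathbf t=(t_i)$, the image is a centered Gaussian vector on $\mathcal X$ with covariance

$$
\mathbf C=\mathbf C(\mathbf t)=\mathbf M^{-1},\qquad \mathbf M=\sum_i\omega_i\mathbf G_i^{\mathsf T}\mathbf G_i\Big|_{\mathcal X}. \tag{3}
$$

Thus $\mathbf M$ is the regularization matrix of an IRLS step, with random weights. All expectations refer to the joint law of $(\mathbf x,\mathbf t)$, under which the $t_i$ are in general dependent. The covariance of $\pi$ is $\bar{\mathbf C}=\mathbb E\mathbf C$.

The two lemmas below control the fluctuations of $\mathbf C$. We write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. All proofs are in the Appendix.

**Lemma 1.** *There is a constant $C_p$, depending only on $p$, such that with $\vartheta=C_p\log(2+1/\kappa)$ every locally Lipschitz, square-integrable $F(\mathbf t)$ satisfies*

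$$
\operatorname{Ent}F^2\le2\vartheta\,\mathbb E\|\nabla F\|^2,\qquad \operatorname{Var}F\le\vartheta\,\mathbb E\|\nabla F\|^2 .
$$

**Lemma 2.** *Let $\mathbf Q$ be a positive semidefinite operator on $\mathcal X$ that commutes with all shifts, and let $Y_i^{\mathbf Q}=\omega_i\operatorname{tr}(\mathbf G_i\mathbf C\mathbf Q\mathbf C\mathbf G_i^{\mathsf T})$. Then*

$$
\sum_{j=1}^K\mathbb E\big(Y^{\mathbf Q}_{j,0}\big)^2\le e^{d\vartheta}\left(\frac{\operatorname{tr}(\mathbf Q\bar{\mathbf C})}{N}\right)^2. \tag{4}
$$

The quantity $Y_i^{\mathbf Q}$ is the part of $\operatorname{tr}(\mathbf Q\mathbf C)$ carried by response $i$. Lemma 2 says that this energy cannot concentrate on a few random pixels. Hereafter we set

$$
A=(2+1/\kappa)^{(d+1)C_p}\ \ge\ \vartheta e^{d\vartheta}.
$$

### C. The Kurtosis–Bandwidth Law

Let $\mathbf f\in\mathcal X$ be a nonzero test filter, which need not belong to the bank. Its response image is $S_a=\langle\mathbf T_a\mathbf f,\mathbf x\rangle$, with unitary discrete Fourier transform $\hat S$. We define the normalized power spectrum and the relative bandwidth of the response by

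$$
\mu(\xi)=\frac{\mathbb E|\hat S(\xi)|^2}{N\,\mathbb ES_0^2},\qquad \beta(\mathbf f)=\frac1N\Big(\sum_\xi\mu(\xi)^{2/3}\Big)^3 .
$$

By Parseval's identity, $\mu$ sums to one. If $\mathbf f$ has its frequencies in a set $B$, Hölder's inequality gives $\beta(\mathbf f)\le|B|/N$.

**Theorem 1.** *For every prior (1) and every nonzero $\mathbf f\in\mathcal X$,*

$$
0\le\mathcal K(\langle\mathbf f,\mathbf x\rangle)\le3A\,\beta(\mathbf f). \tag{5}
$$

In two dimensions, a band-limited wavelet at a scale of $L$ pixels has $\beta=O(L^{-2})$. Its excess kurtosis therefore decays at least as the inverse of its area, whatever filters have been learned.

The same holds for joint statistics. We call a shift-invariant subspace $\mathcal H\subseteq\mathcal X$ a *band*, and put $\beta(\mathcal H)=\dim\mathcal H/N$. An example is the set of all test filters on one channel with frequencies in a symmetric set $B$, projected onto $\mathcal X$. It has $\beta(\mathcal H)\le|B|/N$.

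**Theorem 2.** *Consider a prior (1) and a band $\mathcal H$. Let $\mathbf f_1,\dots,\mathbf f_k\in\mathcal H$ be such that $X=(\langle\mathbf f_e,\mathbf x\rangle)_{e\le k}$ has identity covariance, and let $\zeta$ be standard Gaussian in $\mathbb R^k$. Then:*

1. *The kurtosis, the total variation distance and the quadratic Wasserstein distance satisfy*
$$
0\le\mathcal K(X)\le3A\beta(\mathcal H),\qquad d_{\rm TV}(X,\zeta)\le5Ak\beta(\mathcal H),\qquad W_2^2(X,\zeta)\le Ak\beta(\mathcal H).
$$

2. *If $k=\dim\mathcal H$, then*
$$
\mathcal K(X)\ge\frac{\beta(\mathcal H)}{\sum_{j=1}^KI(p,d,\kappa_j)},
$$
*where $I(p,d,\kappa_j)$ is a finite constant that depends only on its arguments.*

When $k=\dim\mathcal H$, the value $\mathcal K(X)$ does not depend on the basis, and we denote it by $\mathcal K(\mathcal H)$. For each fixed bank, Theorem 2 gives $\mathcal K(\mathcal H)\asymp\beta(\mathcal H)$, uniformly in the band and the image size. It also determines the type of all continuum limits.

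**Corollary 1.** *Fix $p$, $d$, $\kappa_0>0$ and a finite set $B\subset\mathbb Z^2$. For each $n$, take any prior (1) on $\mathbb Z_n^2$ with $\kappa\ge\kappa_0$; the bank and the number of channels may change with $n$. The Fourier coefficients of one channel at the frequencies in $B$ are within total variation distance $O(|B|^2/n^2)$ of a Gaussian vector. Every limit in law of these coefficients, under any linear rescaling, is Gaussian.*

Indeed, the real and imaginary parts of the coefficients span a band of dimension at most $2|B|$, and limits in law of Gaussian vectors are Gaussian. Hence no such limit satisfies the heavy-tail hypothesis of [8].

## III. Producing Heavy Tails at Coarse Scales

The law leaves two natural options within the family of [1]. One can reduce the smoothing, or one can replace sparsity by low rank.

### A. Reducing the Smoothing

The polynomial dependence of $A$ on $1/\kappa$ cannot be removed.

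**Proposition 1.** *Let $c=d=1$ and partition the frequencies into symmetric sets $B_1,\dots,B_K$, with corresponding bands $\mathcal H_j$. Let filter $j$ be the ideal band-pass filter for $B_j$, and let all weights be equal. Then $\mathcal K(\mathcal H_j)\ge1$ for every $j$ with $|B_j|\ge3\kappa N$.*

On $\mathbb Z_n^2$, the $j$-th octave occupies a fraction of order $4^{-j}$ of the frequencies. Call an octave of a channel *heavy-tailed* if its band has $\mathcal K\ge1$. By Theorem 2, a channel of any prior (1) has at most $O_{p,d}(\log(2+1/\kappa))$ heavy-tailed octaves. By Proposition 1, one prior attains $\log_4(1/\kappa)-O(1)$ of them on all large enough grids. The optimal number is therefore of order $\log(1/\kappa)$ as $\kappa\to0$.

### B. Non-Convex Low-Rank Priors

We now let each response be a $2\times2$ matrix $\mathbf Z_{j,a}$ that depends linearly and shift-equivariantly on $\mathbf x$. With singular values $\sigma_1\ge\sigma_2$ and weights $0<w_1\le w_2$, the weighted Schatten potential of [1] gives the prior $e^{-\mathcal R_{lr}}$, where

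$$
\mathcal R_{lr}(\mathbf x)=\sum_{j,a}\lambda_j\,\phi(\mathbf Z_{j,a}),\qquad\phi(\mathbf Z)=w_1\psi(\sigma_1)+w_2\psi(\sigma_2). \tag{6}
$$

We allow several matrices per pixel, whose entries may mix channels. We require $\lambda_j\ge1$, so the analogue of $\kappa$ stays bounded below.

**Theorem 3.** *Suppose that $p<1$ or $w_1<w_2$. There is $\gamma_0>0$ such that for each $\gamma\in(0,\gamma_0]$ there is a prior (6) with the following properties.*

1. *It has finitely many channels and filters, independent of the grid size, and each filter involves one pixel or two adjacent pixels.*
2. *On every grid $\mathbb Z_n^2$ with $n\ge3$, every nonzero test filter applied to a designated channel has excess kurtosis at least $1$.*

Thus no analogue of (5) holds for these potentials, whereas auxiliary channels do not help sparse priors. The construction uses phase coexistence: the auxiliary channels select one of two contrast levels for almost the whole image. It does not produce an ergodic scale-invariant texture.

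## IV. Conclusions

We have shown that shift-invariant smoothed sparse priors become Gaussian at coarse scales, at a rate that holds uniformly over filter banks and is exact in order for the bands of each fixed bank. For fixed $p$, $d$ and $\kappa$, adding or enlarging filters cannot give heavy tails at all scales. In this sense the question raised in [1] has a negative answer for the sparse family. The obstruction does not extend to non-convex low-rank potentials.

The results concern the priors as distributions and do not limit the quality of variational reconstructions. We have not optimized the exponent in $A$, and for very small $\gamma$ the upper bounds are informative only at very coarse scales. We do not treat $\gamma=0$, spatially varying predicted weights, or the convex nuclear norm. Another open question is whether a local low-rank prior can have a heavy-tailed scaling limit that is also ergodic.

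## Appendix: Proofs

### A. Proof of Lemma 1

We use the following facts about the Mittag-Leffler variable $\Xi^{-\alpha}$. Its density is

$$
m_\alpha(u)=\sum_{k\ge0}\frac{(-u)^k}{k!\,\Gamma(1-\alpha-\alpha k)},\qquad u\ge0 .
$$

It is positive, and $h=-\log m_\alpha$ satisfies $h(u)\sim c_\alpha u^{1/(1-\alpha)}$ as $u\to\infty$, with $c_\alpha>0$ [23]. The function $h$ is convex for $\alpha\le1/2$; Ferreira and Simon [24] prove this for $\alpha\le0.77$. Since $m_\alpha'(0)=-1/\Gamma(1-2\alpha)\le0$, the function $h$ is also nondecreasing.

Integrating out $\mathbf x$ shows that $\mathbf t$ has density proportional to $\exp\big(-\sum_iU_i(t_i)-\mathcal L(\mathbf t)\big)$, where

$$
U_i(t)=\alpha t+h(e^{-\alpha t})+E_i(t),\qquad E_i(t)=\kappa_i^{1/\alpha}e^t,\qquad\mathcal L=\tfrac12\log\det\mathbf M .
$$

Here $\kappa_i=\kappa_j$ for $i=(j,a)$. By the Cauchy–Binet formula, $\det\mathbf M$ is a polynomial in the $e^{t_i}$ with nonnegative coefficients. Hence $\mathcal L$ is convex and nondecreasing in each variable.

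Both $\|\mathbf C\|$ and $e^{-\mathcal L}$ are bounded by a constant times a power of $\max_ie^{-t_i}$, and $\Xi$ has all negative moments. Therefore $\|\mathbf C\|$ has moments of all orders.

Put $D(t)=\alpha uh'(u)$ with $u=e^{-\alpha t}$. This function is nonnegative and nonincreasing, and it tends to infinity as $t\to-\infty$. Differentiation and $h''\ge0$ give

$$
U_i'=\alpha-D+E_i,\qquad U_i''\ge\alpha D+E_i. \tag{7}
$$

Choose $t_-\le0$, depending only on $p$, with $D(t_-)\ge1$. Put $t_+=\alpha^{-1}\log(2+1/\kappa)$, so that $E_i\ge1$ on $[t_+,\infty)$. Set

$$
\eta_0=\frac{\alpha}{t_+-t_-+4}\le\frac\alpha4 .
$$

Take a smooth function $0\le\eta\le\eta_0$ that equals $\eta_0$ on $[t_-,t_+]$, vanishes outside $[t_--2,t_++2]$, and satisfies $|\eta'|\le\eta_0$. Then $q(t)=\exp\int_{-\infty}^t\eta$ is nondecreasing, with values in $[1,e^\alpha]$.

Change each variable by $dt_i/ds_i=q(t_i)$. Since $t_i$ is a convex function of $s_i$, the function $\mathcal L$ remains convex in $\mathbf s$. Including the Jacobian, the one-dimensional potentials become $U_i-\log q$. By (7),

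$$
\frac{d^2}{ds^2}(U_i-\log q)=q^2\big(U_i''+\eta U_i'-\eta^2-\eta'\big)\ge q^2\big((\alpha-\eta)D+E_i+\eta(\alpha-\eta)-\eta'\big).
$$

The last bracket is at least $\alpha/2$ for $t<t_-$, at least $\alpha\eta_0/2$ on $[t_-,t_+]$, and at least $1-\alpha/4$ for $t>t_+$. Thus the potential of $\mathbf s$ has Hessian at least $\rho\mathbf I$, with $\rho=\alpha\eta_0/2$.

The Bakry–Émery criterion [25] now gives $\operatorname{Ent}F^2\le(2/\rho)\,\mathbb E\|\nabla_{\mathbf s}F\|^2$. Since $\|\nabla_{\mathbf s}F\|^2\le e\|\nabla_{\mathbf t}F\|^2$, the first inequality of the lemma holds with the constant

$$
\frac e\rho=\frac{2e(t_+-t_-+4)}{\alpha^2}\le C_p\log(2+1/\kappa).
$$

The variance inequality follows by the standard linearization. ∎

### B. Proof of Lemma 2

For $\mathbf f\in\mathcal X$ define

$$
\mathbf u_i(\mathbf f)=\sqrt{\omega_i}\,\mathbf G_i\mathbf C\mathbf f\in\mathbb R^d,\qquad\boldsymbol\Pi_{il}=\sqrt{\omega_i\omega_l}\,\mathbf G_i\mathbf C\mathbf G_l^{\mathsf T}.
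$$

By (3), the block matrix $\boldsymbol\Pi$ is an orthogonal projection. Hence $\mathbf O=\mathbf I-2\boldsymbol\Pi$ is symmetric and orthogonal. Writing $\partial_l=\partial/\partial t_l$, we have $\partial_l\mathbf C=-\omega_l\mathbf C\mathbf G_l^{\mathsf T}\mathbf G_l\mathbf C$. It follows that

$$
\sum_i\|\mathbf u_i(\mathbf f)\|^2=\mathbf f^{\mathsf T}\mathbf C\mathbf f,\qquad\partial_l(\mathbf f^{\mathsf T}\mathbf C\mathbf f')=-\langle\mathbf u_l(\mathbf f),\mathbf u_l(\mathbf f')\rangle, \tag{8}
$$

$$
\partial_l\mathbf u_i(\mathbf f)=\tfrac12\mathbf O_{il}\,\mathbf u_l(\mathbf f). \tag{9}
$$

The law of $\mathbf t$ is shift-invariant, and shifting $\mathbf t$ by $a$ replaces $\mathbf C$ by $\mathbf T_a\mathbf C\mathbf T_{-a}$. Therefore, jointly in $\mathbf f$ and in all shift-invariant $\mathbf Q$,

$$
\big(\mathbf u_{j,a}(\mathbf f),\,Y^{\mathbf Q}_{j,a}\big)\ \overset{\text{law}}{=}\ \big(\mathbf u_{j,0}(\mathbf T_{-a}\mathbf f),\,Y^{\mathbf Q}_{j,0}\big). \tag{10}
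$$

We may assume $\mathbf Q\ne0$. Write $\mathbf Q=\sum_e\mathbf f_e\mathbf f_e^{\mathsf T}$, so that $Y_i:=Y_i^{\mathbf Q}=\sum_e\|\mathbf u_i(\mathbf f_e)\|^2$ and $\sum_iY_i=\operatorname{tr}(\mathbf Q\mathbf C)$. The numbers $o_{il}=\|\mathbf O_{il}\|_F^2$ are symmetric in $i,l$ and satisfy $\sum_lo_{il}=d$. By (9) and the Cauchy–Schwarz inequality,

$$
(\partial_lY_i)^2\le o_{il}Y_iY_l .
$$

For $r\in[1,2]$, the function $Y_i^{r/2}$ is locally Lipschitz. Young's inequality gives $Y_i^{r-1}Y_l\le((r-1)Y_i^r+Y_l^r)/r$. Hence, almost everywhere,

$$
\sum_i\|\nabla Y_i^{r/2}\|^2\le\frac{r^2}4\sum_{i,l}o_{il}Y_i^{r-1}Y_l\le\frac{dr^2}4\sum_iY_i^r .
$$

Let $m_j(r)=\mathbb EY_{j,0}^r$ and $m(r)=\sum_jm_j(r)$. We apply Lemma 1 to each $Y_i^{r/2}$, sum over $i$, and divide by $N$ using (10). This gives

$$
\sum_j\operatorname{Ent}Y_{j,0}^r\le\tfrac12d\vartheta r^2\,m(r).
$$

Since $m_j\le m$, we obtain

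$$
r\,m'(r)=\sum_j\operatorname{Ent}Y_{j,0}^r+\sum_jm_j\log m_j\le\tfrac12d\vartheta r^2m+m\log m .
$$

Equivalently, $\big(r^{-1}\log m(r)\big)'\le d\vartheta/2$. Integration over $[1,2]$ gives $m(2)\le e^{d\vartheta}m(1)^2$. Finally, $m(1)=\operatorname{tr}(\mathbf Q\bar{\mathbf C})/N$ by (10). ∎

### C. Proof of Theorem 1

Put $v=\mathbf f^{\mathsf T}\mathbf C\mathbf f$ and $\bar v=\mathbb Ev$. Given $\mathbf t$, the statistic $S_0$ is Gaussian with variance $v$. Hence $\mathcal K(S_0)=3\operatorname{Var}v/\bar v^2\ge0$. By Lemma 1, (8) and (10),

$$
\operatorname{Var}v\le\vartheta\,\mathbb E\sum_i\|\mathbf u_i(\mathbf f)\|^4=\vartheta\sum_j\mathbb E\sum_{a\in\Omega}\|\mathbf u_{j,0}(\mathbf T_a\mathbf f)\|^4. \tag{11}
$$

For each character $\xi$ of $\Omega$, let

$$
\hat{\mathbf f}_\xi=N^{-1/2}\sum_a\overline{\xi(a)}\,\mathbf T_a\mathbf f,\qquad\mathbf Q_\xi=\operatorname{Re}(\hat{\mathbf f}_\xi\hat{\mathbf f}_\xi^{\,*}).
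$$

Every shift multiplies $\hat{\mathbf f}_\xi$ by a number of modulus one, so $\mathbf Q_\xi$ commutes with shifts. Moreover, $\operatorname{tr}(\mathbf Q_\xi\bar{\mathbf C})/N=\bar v\mu(\xi)$.

The Fourier transform of $a\mapsto\mathbf u_{j,0}(\mathbf T_a\mathbf f)$ has squared norm $Y^{\mathbf Q_\xi}_{j,0}$ at $\xi$. The Hausdorff–Young inequality for Hilbert-valued functions therefore gives

$$
\sum_a\|\mathbf u_{j,0}(\mathbf T_a\mathbf f)\|^4\le\frac1N\Big(\sum_\xi\big(Y_{j,0}^{\mathbf Q_\xi}\big)^{2/3}\Big)^3 .
$$

We insert this in (11), apply Minkowski's inequality in $L^3$ for the measure $\sum_j\mathbb E$, and use Lemma 2:

$$
\operatorname{Var}v\le\frac\vartheta N\Big(\sum_\xi\Big[\sum_j\mathbb E\big(Y_{j,0}^{\mathbf Q_\xi}\big)^2\Big]^{1/3}\Big)^3\le\vartheta e^{d\vartheta}\,\bar v^2\beta(\mathbf f).
$$

This proves (5). ∎

### D. Proof of Theorem 2

Given $\mathbf t$, the vector $X$ is Gaussian with covariance $\boldsymbol\Sigma=(\mathbf f_e^{\mathsf T}\mathbf C\mathbf f_{e'})_{e,e'}$. Put $\boldsymbol\Delta=\boldsymbol\Sigma-\mathbf I$, so that $\mathbb E\boldsymbol\Delta=0$. The law of total variance gives

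$$
k\,\mathcal K(X)=\operatorname{Var}(\operatorname{tr}\boldsymbol\Sigma)+2\,\mathbb E\|\boldsymbol\Delta\|_F^2. \tag{12}
$$

*Upper bound on the kurtosis.* Let $V_i=\sum_{e\le k}\|\mathbf u_i(\mathbf f_e)\|^2$. By Lemma 1 and (8), both $\operatorname{Var}(\operatorname{tr}\boldsymbol\Sigma)$ and $\mathbb E\|\boldsymbol\Delta\|_F^2$ are at most $\vartheta\,\mathbb E\sum_iV_i^2$.

Extend the $\mathbf f_e$ to a basis of $\mathcal H$ that is orthonormal for the inner product $\mathbf f^{\mathsf T}\bar{\mathbf C}\mathbf f'$. Define

$$
\mathbf Q=\sum_{e\le\dim\mathcal H}\mathbf f_e\mathbf f_e^{\mathsf T},\qquad\mathbf Q'=\sum_a\sum_{e\le k}(\mathbf T_a\mathbf f_e)(\mathbf T_a\mathbf f_e)^{\mathsf T}.
$$

The operator $\mathbf Q$ does not depend on the orthonormal basis, and shifts map one such basis to another. So $\mathbf Q$ commutes with shifts, as does $\mathbf Q'$. We have $\operatorname{tr}(\mathbf Q\bar{\mathbf C})=N\beta(\mathcal H)$, $\operatorname{tr}(\mathbf Q'\bar{\mathbf C})=Nk$ and $V_i\le Y_i^{\mathbf Q}$. By (10), the Cauchy–Schwarz inequality and Lemma 2,

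$$
\mathbb E\sum_iV_i^2\le\mathbb E\sum_iY_i^{\mathbf Q}V_i=\sum_j\mathbb E\big[Y_{j,0}^{\mathbf Q}Y_{j,0}^{\mathbf Q'}\big]\le e^{d\vartheta}k\beta(\mathcal H).
$$

Hence

$$
\max\big\{\operatorname{Var}(\operatorname{tr}\boldsymbol\Sigma),\ \mathbb E\|\boldsymbol\Delta\|_F^2\big\}\le Ak\beta(\mathcal H), \tag{13}
$$

and (12) gives the bound on $\mathcal K(X)$.

*Distances to the Gaussian law.* Take $\zeta$ independent of $\mathbf t$. Then $\boldsymbol\Sigma^{1/2}\zeta$ has the law of $X$, so

$$
W_2^2\le\mathbb E\|\boldsymbol\Sigma^{1/2}-\mathbf I\|_F^2\le\mathbb E\|\boldsymbol\Delta\|_F^2 .
$$

For total variation, let $g_{\boldsymbol\Delta}$ be the density of $\mathcal N(0,\mathbf I+\boldsymbol\Delta)$ relative to $\mathcal N(0,\mathbf I)$. Put

$$
\ell_{\boldsymbol\Delta}(\zeta)=\tfrac12(\zeta^{\mathsf T}\boldsymbol\Delta\zeta-\operatorname{tr}\boldsymbol\Delta),\qquad\delta=\|\boldsymbol\Delta\|_F^2 .
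$$

If $\delta\le1/4$, Gaussian integration gives

$$
\mathbb E_\zeta(g_{\boldsymbol\Delta}-1-\ell_{\boldsymbol\Delta})^2=\det(\mathbf I-\boldsymbol\Delta^2)^{-1/2}-1-\tfrac\delta2\le(1-\delta)^{-1/2}-1-\tfrac\delta2\le\delta^2 .
$$

If $\delta>1/4$, then $\mathbb E_\zeta|g_{\boldsymbol\Delta}-1-\ell_{\boldsymbol\Delta}|\le2+\sqrt{\delta/2}\le10\delta$. In both cases the $L^1$ norm is at most $10\delta$. The term $\ell_{\boldsymbol\Delta}$ vanishes on averaging over $\mathbf t$, so $d_{\rm TV}(X,\zeta)\le5\,\mathbb E\delta$. Now (13) completes the proof of item 1.

*Lower bound.* Adding $s$ to every $t_i$ multiplies $\boldsymbol\Sigma$ by $e^{-s}$ and adds $\frac s2\dim\mathcal X$ to $\mathcal L$. The derivative of the potential of $\mathbf t$ in this direction is therefore

$$
\Phi=\sum_iU_i'(t_i)+\tfrac12\dim\mathcal X .
$$

Integration by parts gives $\mathbb E\Phi=0$, $\mathbb E[\Phi\operatorname{tr}\boldsymbol\Sigma]=-k$ and $\mathbb E\Phi^2=\sum_i\mathbb EU_i''$. Boundary terms vanish because $D$ grows polynomially in $u=e^{-\alpha t}$, as follows from $h'(u)\le h(u+1)-h(u)$. By the Cauchy–Schwarz inequality,

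$$
\operatorname{Var}(\operatorname{tr}\boldsymbol\Sigma)\ge\frac{k^2}{\sum_i\mathbb EU_i''}. \tag{14}
$$

Since $\partial_i\mathcal L=\frac12\operatorname{tr}\boldsymbol\Pi_{ii}\in[0,d/2]$, another integration by parts gives

$$
\mathbb EU_i''\le\mathbb E\big[(U_i')^2+\tfrac d2|U_i'|\big].
$$

By monotonicity of likelihood ratios, the conditional law of $t_i$ given the other coordinates lies stochastically between the densities proportional to $e^{-U_i(t)-dt/2}$ and to $e^{-U_i(t)}$. We have $|U_i'|\le\alpha+D+E_i$. The nonincreasing function $D$ is square-integrable under the first density, and the increasing function $E_i$ is square-integrable under the second. Thus $\mathbb EU_i''\le I(p,d,\kappa_i)<\infty$, independently of the filters. Item 2 follows from (12) and (14). ∎

### E. Proof of Proposition 1

The bands are independent under $\pi$. On $\mathcal H_j$, of dimension $k=|B_j|$, the energy is $\mathcal R_j(\mathbf x)=w\sum_a\psi(x_a)$. Put

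$$
\Psi=\langle\mathbf x,\nabla\mathcal R_j\rangle=\sum_a\varrho(x_a),\qquad\varrho(z)=pwz^2(z^2+\gamma)^{\alpha-1}.
$$

The divergence theorem on $\mathcal H_j$ gives $\mathbb E\Psi=k$. It also gives $\operatorname{Cov}(g,\Psi)=\mathbb E\langle\mathbf x,\nabla g\rangle$ for smooth $g$ that grow polynomially together with their gradients. Since

$$
z\varrho'(z)=\varrho(z)\Big(p+\frac{(2-p)\gamma}{z^2+\gamma}\Big)\le p\varrho(z)+p(2-p)\kappa,
$$

the choice $g=\Psi$ yields $\operatorname{Var}\Psi\le k+\kappa N\le4k/3$.

Let $X$ be the whitened coordinate vector of the band. The function $\|X\|^2$ is homogeneous of degree two, so $\operatorname{Cov}(\|X\|^2,\Psi)=2k$. Therefore $\operatorname{Var}\|X\|^2\ge4k^2/\operatorname{Var}\Psi\ge3k$, that is, $\mathcal K(\mathcal H_j)\ge1$. ∎

### F. Proof of Theorem 3

Put $\bar w=w_1+w_2$. For $b,y,z\in\mathbb R$ and $\mathbf r\in\mathbb R^2$, define

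$$
\mathbf S(b,\mathbf r)=\begin{bmatrix}b+r_1&r_2\\ r_2&b-r_1\end{bmatrix},\qquad\mathbf P(y,z)=\begin{bmatrix}y&-z\\ z&y\end{bmatrix}.
$$

The singular values of $\mathbf S$ are $|b|+\|\mathbf r\|$ and $\big||b|-\|\mathbf r\|\big|$. Both singular values of $\mathbf P$ equal $\sqrt{y^2+z^2}$.

*Step 1: a double well.* Let $F(b)=\int_{\mathbb R^2}e^{-\phi(\mathbf S(b,\mathbf r))}d\mathbf r$. This function is even, positive, continuous and bounded. First take $\gamma=0$ and $0<b<1$. For $r=\|\mathbf r\|>b$, Taylor's theorem gives

$$
w_1(r+b)^p+w_2(r-b)^p\le\bar wr^p-(w_2-w_1)p\,b\,r^{p-1}-\tfrac12w_2p(1-p)b^2r^{p-2}.
$$

The region $r>b$ therefore contributes nonnegatively to $F(b)-F(0)$. Since $p<1$ or $w_1<w_2$, its part $1\le r\le2$ contributes at least a positive constant times $b^2$. The region $r<b$ has area $\pi b^2$ and loses at most $O(b^{2+p})$. Hence $F(b)>F(0)$ for some small $b$. By dominated convergence, this remains true for all $\gamma\le\gamma_0$, for some $\gamma_0>0$. Fix such a $\gamma$.

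For small $\nu>0$, the function $\Theta=\log F-\nu\bar w\psi$ attains its maximum, and does not attain it at zero. The maximum value is convex in $\nu$. We choose a small $\nu$ at which it is differentiable. All maximizers then have the same value of $\psi$, so they are exactly $\pm b_*$ for some $b_*>0$.

*Step 2: the prior.* Each pixel has channels $b^1,b^2,y^+,y^-$ and $2m$ channel pairs $\mathbf r^{\iota,l}$, where $\iota=1,2$ and $l\le m$. Its energy is

$$
\sum_{\iota=1}^2\Big[\sum_{l=1}^m\phi(\mathbf S(b^\iota,\mathbf r^{\iota,l}))+\nu m\,\phi(\mathbf P(b^\iota,0))\Big]+\sum_\pm\phi\big(\mathbf P(y^\pm,g(b^1\pm b^2))\big).
$$

Each pair of adjacent pixels contributes $\lambda\sum_\iota\phi(\mathbf P(b_a^\iota-b_{a'}^\iota,0))$. We will choose $g$, then $\lambda\ge1$, then $m\ge1/\nu$. The designated channel is $y^+$.

Integrating out $\mathbf r$ and $y^\pm$ leaves a density for $b$ proportional to

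$$
\prod_ae^{m\Theta(b_a^1)+m\Theta(b_a^2)}\,W(b_a^1,b_a^2)\prod_{a\sim a'}\prod_{\iota}e^{-\lambda\bar w\psi(b_a^\iota-b_{a'}^\iota)}. \tag{15}
$$

Here $W$ is positive, continuous and bounded. It is even in each argument, because changing the sign of one argument exchanges the two $y$-integrals.

Given $b$, the variables $y_a^+$ are independent and centered, with variances $v_a=v(g(b_a^1+b_a^2))$. Here $v(z)$ is the variance of the density proportional to $\exp(-\bar w\psi(\sqrt{y^2+z^2}))$. The function $v$ is even and continuous, and it grows at most polynomially. It tends to infinity as $|z|\to\infty$, since the maximum of the normalized density tends to zero. Choose $g$ so that $v_+:=v(2gb_*)\ge9v_-$, where $v_-:=v(0)$.

*Step 3: long-range order.* Fix a small $\epsilon>0$. Call a pixel *good* if $\big||b_a^\iota|-b_*\big|\le\delta$ for both $\iota$. We choose $\delta<b_*/2$ so that, at a good pixel, $v_a$ is within $\epsilon$ of $v_+$ if $b_a^1b_a^2>0$, and within $\epsilon$ of $v_-$ otherwise.

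We have $|\psi(s)-\psi(s')|\le|s-s'|^p$. Up to a constant, the four neighbors therefore change the conditional log-density of $(b_a^1,b_a^2)$ by at most $4\lambda\bar w(|b_a^1|^p+|b_a^2|^p)$, whatever their values. Also, $\Theta(b)\le\text{const}-\nu\bar w|b|^p$. For fixed $\lambda$, Laplace's method then gives

$$
\mathbb E\big[(1+v_a)\mathbf 1_{\{a\text{ not good}\}}\,\big|\,(b_{a'})_{a'\ne a}\big]\longrightarrow0\qquad(m\to\infty), \tag{16}
$$

uniformly in the conditioning and in $n$. In particular, the good pixels dominate independent site percolation with a density that tends to one.

By (15), given all absolute values, the signs of $b^1$ and of $b^2$ form two ferromagnetic Ising models in zero field. Between good neighbors, the coupling is at least

$$
J=\tfrac12\lambda\bar w\big(\psi(2b_*-2\delta)-\psi(2\delta)\big)>0 .
$$

We use two standard facts [26]. The correlation of two Ising spins equals their connection probability in the random-cluster model. That model dominates independent bond percolation with edge probabilities $\tanh J_e$, where $J_e$ are the couplings.

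The sign correlations are thus bounded below by connection probabilities in independent site–bond percolation. By the Peierls estimate, these tend to one as both densities tend to one, uniformly in $n$ and in the two pixels. We can therefore choose $\lambda$ and then $m$ so that (16) is at most $\epsilon$ and

$$
\mathbb P(b_a^\iota b_{a'}^\iota<0)\le\epsilon\qquad\text{for all }a,a',\iota .
$$

By symmetry, $\mathbb P(b_a^1b_a^2>0)=1/2$. It follows that, for all $a,a'$,

$$
\mathbb E[v_av_{a'}]\ge(\tfrac12-4\epsilon)(v_+-\epsilon)^2,\qquad\mathbb Ev_a\le\tfrac12(v_++v_-)+2\epsilon. \tag{17}
$$

*Step 4: the kurtosis.* Let $S=\sum_af_ay_a^+$ with $\sum_af_a^2=1$. By (2), each $y_a^+$ is conditionally a Gaussian scale mixture, so its conditional fourth moment is at least $3v_a^2$. Consequently,

$$
\mathbb ES^4\ge3\sum_{a,a'}f_a^2f_{a'}^2\,\mathbb E[v_av_{a'}],\qquad\mathbb ES^2=\sum_af_a^2\,\mathbb Ev_a .
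$$

As $\epsilon\to0$, the lower bound on $\mathbb ES^4/(\mathbb ES^2)^2$ given by (17) tends to $6v_+^2/(v_++v_-)^2\ge4.86$. For small enough $\epsilon$ it exceeds $4$, for all $n$ and all test filters. Hence $\mathcal K(S)\ge1$. ∎
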